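# A Shifted Inexact Projected Gradient Method for Solving Semidefinite Relaxations without Assuming Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Liang, Carlone and Toh proved convergence of an inexact projected gradient method (iPGM) for semidefinite programming (SDP), and of the solver STRIDE built on it, assuming that the computed multipliers stay bounded. We remove this assumption by shifting the right-hand side of the $k$-th projection from $b$ to $b+t_k\mathcal A(I)$. If the SDP has a KKT point, the multipliers are then provably bounded and approach the dual solutions of minimum trace, without any Slater condition. For $t_k$ proportional to $1/k$, the objective error and primal residual remain $O(1/k)$, while the dual residual improves from $O(1/\sqrt{k\sigma_k})$ to $o(1/\sqrt{k(\sigma_1+\dots+\sigma_k)})$, where the $\sigma_k$ are the step sizes. The KKT residuals tend to zero even when the dual optimum is not attained. We also show that a modification is necessary. On standard moment relaxations, the unshifted method can converge to any feasible rank-one point, however small its tolerances. Moreover, primal infeasibility of order $(\sigma_1+\dots+\sigma_k)^{-a}$ is compatible with bounded multipliers on every solvable SDP pair if and only if $a\le1$.

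**Keywords:** Semidefinite programming · Polynomial optimization · Inexact projected gradient method · Bounded multipliers · Degeneracy

## 1 Introduction

A moment relaxation [2] of a polynomial optimization problem (POP), $\min_x\{p(x)\mid h_i(x)=0,\ i=1,\dots,l\}$, is an SDP of the form

$$\min_{X\in\mathbb S^n}\{\langle C,X\rangle\mid \mathcal A(X)=b,\ X\succeq0\},\tag{P}$$

with dual

$$\max_{y\in\mathbb R^m,\,S\in\mathbb S^n}\{\langle b,y\rangle\mid \mathcal A^*y+S=C,\ S\succeq0\}.\tag{D}$$

Our standing assumptions are that $\mathcal A$ is onto, that (P) has an optimal solution $X^\star$, and that (P) and (D) have the same value $f^\star$. We allow the optimum of (D) to be unattained.

**The Inexact Projected Gradient Method.** Building on [3], Yang, Liang, Carlone and Toh [1] solve (P) by projecting $X^{k-1}-\sigma_kC$ approximately onto the feasible set. Their iPGM accepts any $(X^k,y^k,S^k)\in\mathbb S^n_+\times\mathbb R^m\times\mathbb S^n_+$ with

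$$\|\mathcal A(X^k)-b\|\le\varepsilon_k,\qquad C-\mathcal A^*y^k-S^k=\frac{X^{k-1}-X^k}{\sigma_k},\qquad\langle X^k,S^k\rangle=0.\tag{1}$$

Their main theorem [1, Theorem 1] assumes that (D) has an optimal solution, $\{\sigma_k\}$ is nondecreasing, $\sum_k k\varepsilon_k<\infty$, and

$$\sup_k\|y^k\|<\infty.\tag{B}$$

It bounds the objective error and the primal residual by $O(1/k)$, and the dual residual by $O(1/\sqrt{k\sigma_k})$. The convergence of STRIDE [1, Theorem 2], which adds rank-one steps found by local search, also rests on (B).

**The Difficulty with Bounded Multipliers.** Condition (B) concerns the output of the algorithm rather than the data. Since iPGM is an augmented Lagrangian method for (D), the classical way to obtain it is from boundedness of the optimal set of (D); see [4] and [5, Proposition 2]. That amounts to Slater's condition for (P), which fails for both dense relaxations tested in [1] (see Section 5). Without it, an exact projection may have no multiplier at all [6]. Recent analyses of related SDP methods still assume bounded iterates [7], or use a multiplier bound derived from Slater's condition to control the last objective value [8].

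Other modifications give part of what is wanted. The relative error criterion of [9] gives asymptotic convergence without assuming (B), but does not establish (B). A proximal term in $y$ gives convergent iterates when a KKT point exists [4]; the rate proved for such a method in [10, Theorem 3.3] is $o(1/\sqrt k)$ for the best KKT residual so far. For exact projections, sharp rates for the objective and the step length are known [11, 12, 13], but they say nothing about $y^k$.

**Our Contribution.** We replace $b$ in (1) by $b+t_k\mathcal A(I)$ with $t_k\downarrow0$, and prove that (B) then holds exactly when (D) has an optimal solution. We obtain last-iterate rates in both cases. We also determine how fast the infeasibility can decay if the multipliers are to stay bounded.

The perturbation $b+t\mathcal A(I)$ is a standard regularization of singular SDPs [14]. The idea that slowly reduced infeasibility keeps multipliers bounded comes from infeasible interior point methods, and is due to Mizuno, Todd and Ye [15] and Haeser, Hinder and Ye [16]. The closest result, [16, Theorem 1], *assumes* that the primal iterates converge and that the scaled dual residual is of the order of the infeasibility. For iPGM neither is known in advance. The available bound on the dual residual is too weak, and it depends on (B). Our main technical step is a last-iterate estimate (Lemma 2) that breaks this circle.

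### 1.1 A Univariate Example

Consider $\min\{x\mid x^2=1\}$. Its second-order relaxation is

$$\min_{X\in\mathbb S^3_+}\{X_{12}\mid X_{11}=X_{22}=X_{33}=X_{13}=1,\ X_{12}=X_{23}\}.$$

The feasible set is a segment parametrized by $X_{12}\in[-1,1]$, so the relaxation is tight. The range of $\mathcal A^*$ is $\{H\mid H_{12}+H_{23}=0\}$. Start from the all-ones matrix $X^0$, which is the *maximizer*. For $\delta_k>0$, put $X^k=w_kw_k^{\mathsf T}$ and $S^k=\frac12s_ks_k^{\mathsf T}$, where

$$w_k=(1+\delta_k,\ 1,\ 1-\delta_k)^{\mathsf T},\qquad s_k=(\tfrac12-\delta_k^{-1},\ 1,\ \tfrac12+\delta_k^{-1})^{\mathsf T}.$$

Then $s_k^{\mathsf T}w_k=0$, $X^k_{12}+X^k_{23}=2$, and $S^k_{12}+S^k_{23}=\frac12=C_{12}+C_{23}$. Hence the two equations in (1) hold for a suitable $y^k$. The primal residual is $O(\delta_k)$, so any positive tolerances can be met. Yet if $\delta_k\to0$, the iterates converge to the worst feasible point.

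The reason is that $X^k$ is the exact projection for the right-hand side $\mathcal A(X^k)$, and a tiny change of $b$ can remove most of the feasible set. If instead $\mathcal A(X^k)$ is much closer than $t$ to $b+t\mathcal A(I)$, the perturbed feasible set contains a point near $X^\star+tI$.

This suggests three questions.

**Question 1.** Does a vanishing shift make iPGM converge, with rates, without assuming (B)?

**Question 2.** Does the guarantee extend to STRIDE, and can the shifted projections be computed?

**Question 3.** Could (B) be secured without a shift, by a better solver for (1)?

Section 2 answers Question 1. Sections 3 and 4 answer Question 2. Section 5 extends the example and answers Question 3 in the negative.

**Notation.** Matrix norms are Frobenius norms, and $\Pi$ is the projection onto $\mathbb S^n_+$. We write $u=\mathcal A(I)$, $\Sigma_k=\sigma_1+\dots+\sigma_k$ and $\Sigma_0=0$. The letter $c$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, may depend on the data, the parameters and the run, but not on the iteration index.

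## 2 A Shifted Inexact Projected Gradient Method for SDPs

Let $\{\sigma_k\}$ be positive and nondecreasing. We call shifts $t_k>0$ and tolerances $\varepsilon_k\ge0$ *admissible* if:

- **(S1)** $t_k\downarrow0$, the ratios $t_{k-1}/t_k$ are bounded, $\rho_k:=\Sigma_kt_k$ is nondecreasing, and $(t_{k-1}-t_k)/\sigma_k$ is nonincreasing for $k\ge2$;
- **(S2)** $\eta_k:=\varepsilon_k/t_k$ satisfies $\sum_k\eta_k<\infty$ and $k\eta_k\to0$.

Two choices satisfy (S1) for every $\tau>0$:

- **(a)** $t_k=\tau/k$, for arbitrary nondecreasing step sizes;
- **(b)** $t_k=\tau/\Sigma_k$, provided that $\Sigma_{k+1}=O(\Sigma_k)$.

In case (a), condition (S2) is the requirement $\sum_kk\varepsilon_k<\infty$ of [1] together with $k^2\varepsilon_k\to0$. The latter follows from the former when the tolerances are nonincreasing.

> **Algorithm 1** (shifted iPGM).
>
> **Input:** $X^0\in\mathbb S^n_+$, nondecreasing $\sigma_k>0$, and admissible $\{t_k\}$, $\{\varepsilon_k\}$.
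>
> **For** $k\ge1$, compute $(X^k,y^k,S^k)\in\mathbb S^n_+\times\mathbb R^m\times\mathbb S^n_+$ such that
> $$\|\mathcal A(X^k)-b-t_ku\|\le\varepsilon_k,\qquad C-\mathcal A^*y^k-S^k=\frac{X^{k-1}-X^k}{\sigma_k},\qquad\langle X^k,S^k\rangle=0.\tag{2}$$

To cover unattained dual optima, define

$$\omega(t)=\inf\{f^\star-\langle b,y\rangle+t(1+\|y\|)\mid C-\mathcal A^*y\succeq0\},\qquad t>0.$$

By weak duality, $\omega(t)/t$ is at least $1$ and is nonincreasing in $t$. Since there is no duality gap, $\omega(t)\to0$ as $t\downarrow0$. If (D) has an optimal solution, then $\omega(t)=O(t)$.

**Theorem 1.** *Every sequence $\{(X^k,y^k,S^k)\}$ produced by Algorithm 1 has the following properties.*

*(i) It satisfies $\|y^k\|=O(\omega(t_k)/t_k)$ and*

$$\begin{cases}|\langle C,X^k\rangle-f^\star|+|\langle b,y^k\rangle-f^\star|=O(\omega(t_k)),\\[2pt] \|\mathcal A(X^k)-b\|=O(t_k),\\[2pt] \|\mathcal A^*y^k+S^k-C\|=O\big(\sqrt{\omega(t_k)/\Sigma_k}\big).\end{cases}$$

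*(ii) Suppose that (D) has an optimal solution, and let $s^\star$ be the minimum of $\operatorname{tr}S$ over its optimal solutions. Then $\{(y^k,S^k)\}$ is bounded, each of its accumulation points is optimal for (D) with $\operatorname{tr}S=s^\star$, and*

$$\begin{cases}\langle C,X^k\rangle-f^\star=(\operatorname{tr}C-s^\star)\,t_k+o(t_k),\\[2pt] \langle b,y^k\rangle-f^\star=o(t_k),\\[2pt] \|\mathcal A^*y^k+S^k-C\|=o\big(\sqrt{t_k/\Sigma_k}\big).\end{cases}$$

*If in addition $\{\Sigma_kt_k\}$ is bounded, then $X^k$ converges to an optimal solution of (P).*

*(iii) If (D) has no optimal solution, then $\|y^k\|\to\infty$.*

The proof is in Appendix A. For choice (a) and a solvable dual, the comparison with [1] is as follows.

| | [1, Theorem 1] | Theorem 1 |
|---|---|---|
| Bounded multipliers | assumed | proved |
| Primal objective error and residual | $O(1/k)$ | $O(1/k)$ |
| Dual residual | $O(1/\sqrt{k\sigma_k})$ | $o(1/\sqrt{k\Sigma_k})$ |
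| Dual residual, constant steps | $O(1/\sqrt k)$ | $o(1/k)$ |
| Dual objective error | not estimated | $o(1/k)$ |
| Convergence of $X^k$ | not shown | shown for bounded steps |

With choice (b) and a solvable dual, all four errors are $O(1/\Sigma_k)$ and $X^k$ converges. Neither optimal set needs to be bounded.

The explicit objective bound of [1] also has a counterpart. In case (ii) the number $M=\sup_k\|y^k\|$ is finite, and summing Lemma 1 gives, for every $k\ge1$,

$$\langle C,X^k\rangle-f^\star\le\frac{\|X^0-X^\star\|^2}{2\Sigma_k}+Mt_k\Big(\|u\|+2\sum_{i\le k}\eta_i\Big).$$

## 3 STRIDE with Shifted Projections

We keep the structure of STRIDE [1, Algorithm 2] and change only the projection.

> **Algorithm 2** (shifted STRIDE).
>
> **Input:** as in Algorithm 1, and a margin $\epsilon>0$. Set $\mathcal V=\{X^0\}$ if $X^0$ is feasible for (P), and $\mathcal V=\emptyset$ if not.
>
> **For** $k\ge1$:
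>
> 1. Compute $(\overline X^k,y^k,S^k)$ as in (2), with $\overline X^k$ in place of $X^k$.
> 2. Produce a candidate $\widehat X^k$ by rounding, local search and lifting, or by any other procedure.
> 3. If $\widehat X^k$ is feasible for (P) and $\langle C,\widehat X^k\rangle<\langle C,X\rangle-\epsilon$ for all $X\in\mathcal V\cup\{\overline X^k\}$, set $X^k=\widehat X^k$ and add it to $\mathcal V$. Otherwise set $X^k=\overline X^k$.

**Theorem 2.** *All conclusions of Theorem 1 hold for every sequence $\{(\overline X^k,y^k,S^k)\}$ produced by Algorithm 2. In particular, the primal residual, dual residual and duality gap fall below any positive tolerance after finitely many iterations.*

*Proof.* Accepted candidates are feasible, so their costs are at least $f^\star$. Successive accepted costs decrease by more than $\epsilon$, so only finitely many candidates are accepted. Hence there is $k_0$ with $X^{k-1}=\overline X^{k-1}$ for all $k>k_0$. The sequence $\{(\overline X^k,y^k,S^k)\}$ therefore satisfies the first and third conditions of (2) for all $k$, and the second for $k>k_0$. Appendix A proves Theorem 1 in this generality. ∎

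The theorem also controls the optimality certificate. If $M_b\ge\operatorname{tr}X^\star$, then

$$\langle b,y^k\rangle+M_b\min\{0,\lambda_{\min}(C-\mathcal A^*y^k)\}$$

is a lower bound on $f^\star$. Since $\lambda_{\min}(C-\mathcal A^*y^k)\ge-\|\mathcal A^*y^k+S^k-C\|$, this bound is within $o(t_k)$ of $f^\star$ whenever (D) is solvable.

## 4 Solving the Projection Subproblem

Put $Z=X^{k-1}-\sigma_kC$. The dual of the shifted projection is the minimization of the convex function

$$\phi(\xi)=\tfrac12\|\Pi(\mathcal A^*\xi+Z)\|^2-\langle b+t_ku,\xi\rangle,$$

whose gradient $\nabla\phi(\xi)=\mathcal A\Pi(\mathcal A^*\xi+Z)-b-t_ku$ is Lipschitz continuous. It differs from the function minimized in [1, Section 4] only in its linear term.

**Proposition 1.** *The function $\phi$ is coercive. If $\|\nabla\phi(\xi)\|\le\varepsilon_k$ and $Y=\mathcal A^*\xi+Z$, then $(\Pi(Y),\ \xi/\sigma_k,\ \Pi(-Y)/\sigma_k)$ satisfies (2). In particular, Algorithms 1 and 2 are well defined.*

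*Proof.* Let $X^\dagger=X^\star+t_kI$, so that $\mathcal A(X^\dagger)=b+t_ku$. Since $Y=\Pi(Y)-\Pi(-Y)$,

$$\phi(\xi)\ge\tfrac12\|\Pi(Y)\|^2-\|X^\dagger\|\,\|\Pi(Y)\|+t_k\|\Pi(-Y)\|+\langle X^\dagger,Z\rangle.$$

The right side tends to infinity with $\|Y\|$, and $\mathcal A^*$ is injective. Thus $\phi$ is coercive and has a minimizer. The second assertion follows from the same decomposition of $Y$ and from $\langle\Pi(Y),\Pi(-Y)\rangle=0$. ∎

For $\varepsilon_k>0$, gradient descent on $\phi$ therefore meets the test in finitely many steps. Also, $X^\dagger$ is a Slater point of the shifted subproblem. So the Slater hypothesis under which [1] analyzes its two-phase projection solver now always holds.

## 5 Necessity of the Modification

### 5.1 Failure on moment relaxations

**Theorem 3.** *Suppose that the range of $\mathcal A^*$ contains a matrix $D\succ0$, and that there is $h\ne0$ such that $\mathcal A(X)=b$ implies $Xh=0$. Let $vv^{\mathsf T}$ be feasible for (P). For every starting point and all positive $\{\sigma_k\}$ and $\{\varepsilon_k\}$, some sequence satisfying (1) has $X^k\to vv^{\mathsf T}$. The same holds for the projected iterates $\overline X^k$ of unshifted STRIDE, whatever local search is used.*

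*Proof.* Each $X\in\ker\mathcal A$ is a difference of two solutions of $\mathcal A(X)=b$, so $Xh=0$. Hence $ha^{\mathsf T}+ah^{\mathsf T}\in(\ker\mathcal A)^\perp=\operatorname{range}\mathcal A^*$ for every vector $a$. Feasibility of $vv^{\mathsf T}$ gives $h^{\mathsf T}v=0$.

At iteration $k$, take $w=v+\delta h$, with $0<\delta\le1/k$ so small that $\|\mathcal A(ww^{\mathsf T})-b\|\le\varepsilon_k$. Since $h^{\mathsf T}w\ne0$, we may define $R=I-wh^{\mathsf T}/(h^{\mathsf T}w)$. Then $Rw=0$, and $R^{\mathsf T}HR-H$ has the form $ha^{\mathsf T}+ah^{\mathsf T}$ for every $H\in\mathbb S^n$. Choose $\lambda$ so large that

$$H=C-(X^{k-1}-ww^{\mathsf T})/\sigma_k+\lambda D\succeq0.$$

Set $X^k=ww^{\mathsf T}$ and $S^k=R^{\mathsf T}HR\succeq0$. Then $\langle X^k,S^k\rangle=0$, and $H-S^k-\lambda D=\mathcal A^*y^k$ for some $y^k$. Thus (1) holds. The construction works for an arbitrary $X^{k-1}$, so it applies to STRIDE too. ∎

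The theorem covers the dense second-order relaxations of binary quadratic programming and of quartic programming on the sphere, studied in [1, Sections 5.1 and 5.2]. For $h$, take the coefficient vector of one quadratic constraint. For $D$, take the diagonal Gram matrix of $(1+\|x\|^2)^2$; the relaxation forces $\langle D,X\rangle$ to be constant on $\{X\mid\mathcal A(X)=b\}$. The identity $Xh=0$ also shows that these relaxations have no Slater point.

### 5.2 The threshold for bounded multipliers

Theorem 3 concerns outputs that (1) permits, and a particular inner solver might avoid them. The next result applies to every inner solver.

**Theorem 4.** *Let $\{\sigma_k\}$ be positive and nondecreasing with $\Sigma_{k+1}=O(\Sigma_k)$, and let $0<\varepsilon_k=O(\Sigma_k^{-a})$ for some $a>1$. There are an SDP with a KKT point and a feasible $X^0$ such that every sequence satisfying (1) violates (B).*

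The proof is in Appendix B. The instance is a general SDP, and we do not claim that it is a moment relaxation. Sequences satisfying (1) do exist, by Proposition 1 with small shifts.

For example, take $\sigma_k=1$ or $\sigma_k=\sqrt k$, and any positive nonincreasing tolerances with $\sum_kk\varepsilon_k<\infty$. Then $\varepsilon_k=O(k^{-2})$ and Theorem 4 applies. On its instance, no run satisfies the hypotheses of [1, Theorem 1].

**Corollary 1.** *Let $\{\sigma_k\}$ be as in Theorem 4, and let $\varepsilon_k=\varepsilon_0\Sigma_k^{-a}$ with $\varepsilon_0,a>0$. Conditions (1) and (B) can be met together, on every SDP with a KKT point and from every $X^0\succeq0$, if and only if $a\le1$.*

*Proof.* Theorem 4 gives necessity. For $a\le1$, run Algorithm 1 with $t_k=\tau/\Sigma_k$ and inner tolerance $t_k/k^2$. Then $\|\mathcal A(X^k)-b\|\le\tau(\|u\|+1)/\Sigma_k\le\varepsilon_k$ for all $k$ if $\tau$ is small. Theorem 1(ii) gives (B). ∎

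## 6 Concluding Remarks

The bounded-multiplier hypothesis cannot be deleted from the convergence theory of iPGM and STRIDE, and on some instances it cannot be met. After a shift of the right-hand side it becomes a conclusion, and the dual residual converges faster.

The price is an infeasibility of order $t_k$, even on instances where the unshifted method happens to converge quickly. The factor $\tau$ may be arbitrarily small, and Corollary 1 shows that the exponent in choice (b) is optimal in general. We have not studied the choice of $\tau$ numerically.

## Appendix A. Proof of Theorem 1

For an optimal solution $X^\star$ of (P), write

$$G^k=C-\mathcal A^*y^k-S^k,\qquad e^k=X^k-X^\star,\qquad\Delta_k=\langle C,e^k\rangle,\qquad r^k=\mathcal A(X^k)-b-t_ku.$$

Thus $\|r^k\|\le\eta_kt_k$. For the sake of Theorem 2, we assume the recursion $\sigma_kG^k=X^{k-1}-X^k$ only for $k>k_0$. In Algorithm 1, $k_0=0$. Complementarity gives

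$$\langle C-G^k-\mathcal A^*y^k,\ X-X^k\rangle=\langle S^k,X\rangle\ge0\qquad\text{for all }X\succeq0.\tag{3}$$

The first lemma adapts the energy estimate of [11] and [1]. Put $\rho_0=\eta_0=0$ and $\gamma_k=\eta_{k-1}+\eta_k$.

**Lemma 1.** *Let $Q_k=\Sigma_k\Delta_k+\frac12\|e^k\|^2$. For $k>k_0$,*

$$Q_k+\tfrac12\sigma_k^2\|G^k\|^2\le Q_{k-1}+(\rho_k-\rho_{k-1})\langle y^k,u\rangle+\rho_k\gamma_k\|y^k\|.$$

*Proof.* Take $X=X^\star$ in (3) and use $e^{k-1}=e^k+\sigma_kG^k$ to get

$$\sigma_k\Delta_k+\tfrac12\|e^k\|^2+\tfrac12\sigma_k^2\|G^k\|^2\le\tfrac12\|e^{k-1}\|^2+\sigma_k\langle y^k,\mathcal A(e^k)\rangle.\tag{4}$$

Taking $X=X^{k-1}$ gives $\Delta_k\le\Delta_{k-1}+\langle y^k,\mathcal A(e^k-e^{k-1})\rangle$. Multiply this by $\Sigma_{k-1}$ and add (4). The vector paired with $y^k$ is then $\Sigma_k\mathcal A(e^k)-\Sigma_{k-1}\mathcal A(e^{k-1})$. It differs from $(\rho_k-\rho_{k-1})u$ by at most $\rho_k\eta_k+\rho_{k-1}\eta_{k-1}\le\rho_k\gamma_k$ in norm. ∎

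The second lemma bounds the last dual residual. Its error term does not grow with the length of the window. Testing against running averages of earlier iterates is an idea we take from Zamani and Glineur [17], who use it for objective values.

**Lemma 2.** *For $k_0<j<N$, let*

$$\bar\mu=\max_{j<k\le N}\langle-y^k,u\rangle,\qquad\bar M=\max_{j<k\le N}\|y^k\|,\qquad\bar\varepsilon=\max_{j\le k\le N}\varepsilon_k.$$

*Then*

$$\tfrac12\|G^N\|^2\le\frac{\Delta_j-\Delta_N+\bar\mu\,(t_j-t_N)}{\Sigma_N-\Sigma_j}+\frac{6\bar M\bar\varepsilon}{\sigma_N}.$$

*Proof.* For $j\le k<N$, put $T_k=\Sigma_N-\Sigma_k$ and $V^k=(X^k-X^N)/T_k$. Note that $V^{N-1}=G^N$. Set $Z^j=V^j$ and $Z^N=0$. For $j<k<N$, put $\lambda_k=\sigma_k/T_{k-1}\in(0,1)$ and define $Z^k$ by the first of the relations

$$Z^k-Z^{k-1}=\lambda_k(V^k-Z^{k-1}),\qquad V^{k-1}-V^k=\lambda_k(G^k-V^k).\tag{5}$$

The second relation follows from $T_{k-1}V^{k-1}-T_kV^k=\sigma_kG^k$.

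For $0\le s\le T_i$, the matrix $X^N+sV^i$ lies on the segment between $X^N$ and $X^i$. For $k<N$, $Z^k$ is a convex combination of $V^j,\dots,V^k$. Hence $X^N+sZ^k\succeq0$ for $0\le s\le T_k$.

For $j<k<N$, apply (3) with $X=X^N+T_kZ^{k-1}$. For $k=N$, apply it with $X=X^N+\sigma_NZ^{N-1}$. In both cases $X-X^k$ is a positive multiple of $Z^{k-1}-Z^k$. Therefore

$$\langle C-G^k,Z^k-Z^{k-1}\rangle\le\langle y^k,\mathcal A(Z^k-Z^{k-1})\rangle,\qquad j<k\le N.\tag{6}$$

Define $P_k=\langle C-V^k,Z^k\rangle+\frac12\|V^k\|^2$ for $j\le k<N$. By (5),

$$\langle G^k-V^k,Z^k-Z^{k-1}\rangle=\langle V^{k-1}-V^k,V^k-Z^{k-1}\rangle.$$

Expanding $P_k-P_{k-1}$ and substituting this identity gives

$$P_k-P_{k-1}=\langle C-G^k,Z^k-Z^{k-1}\rangle-\tfrac12\|V^k-V^{k-1}\|^2,\qquad j<k<N.$$

At the two ends we have

$$\tfrac12\|G^N\|^2-P_{N-1}=\langle C-G^N,Z^N-Z^{N-1}\rangle,\qquad P_j\le\langle C,V^j\rangle=\frac{\Delta_j-\Delta_N}{T_j}.$$

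Summing and using (6), we obtain

$$\tfrac12\|G^N\|^2\le\frac{\Delta_j-\Delta_N}{T_j}+\sum_{k=j+1}^N\langle y^k,\mathcal A(Z^k-Z^{k-1})\rangle.\tag{7}$$

It remains to bound the sum. We have $\mathcal A(V^k)=a_ku+w^k$, where $a_k=(t_k-t_N)/T_k$ and $w^k=(r^k-r^N)/T_k$. Apply the averaging that defines $Z^k$ to $a_k$ and $w^k$ separately. This gives $\mathcal A(Z^k)=\zeta_ku+z^k$, with $\zeta_N=0$ and $z^N=0$.

The number $a_k$ is the $\sigma_i$-weighted mean of $(t_{i-1}-t_i)/\sigma_i$ over $k<i\le N$. By (S1), it is nonnegative and nonincreasing in $k$. Hence $a_j=\zeta_j\ge\dots\ge\zeta_N=0$, and the $u$-components contribute at most $\bar\mu a_j$ to the sum in (7).

For $k<N$, both $\|w^k\|$ and $\|z^k\|$ are at most $2\bar\varepsilon/T_k$. Thus

$$\|z^k-z^{k-1}\|\le\frac{4\bar\varepsilon\lambda_k}{T_k}=4\bar\varepsilon\Big(\frac1{T_k}-\frac1{T_{k-1}}\Big),\qquad j<k<N.$$

These terms sum to at most $4\bar\varepsilon/\sigma_N$. Also $\|z^N-z^{N-1}\|\le2\bar\varepsilon/\sigma_N$. The remaining components therefore contribute at most $6\bar M\bar\varepsilon/\sigma_N$. ∎

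*Proof of Theorem 1.* Define the nondecreasing sequences

$$W_k=\frac{\omega(t_k)}{t_k}\ge1,\qquad B_k=W_k+\sum_{i\le k}\gamma_i\|y^i\|,\qquad M_k=\max_{i\le k}\|y^i\|.$$

**Step A (objective and distance).** For any dual feasible $(y,S)$,

$$\Delta_k=\langle S,X^k\rangle+\langle y,t_ku+r^k\rangle-(f^\star-\langle b,y\rangle).\tag{8}$$

Dropping the first term and optimizing over $y$ gives $\Delta_k\ge-c\,t_kW_k$.

Next, since $S^k\succeq0$,

$$\langle y^k,u\rangle=\operatorname{tr}(C-G^k-S^k)\le\operatorname{tr}C+\sqrt n\,\|G^k\|\le c+\frac{\sigma_1}{2t_1}\|G^k\|^2.$$

By (S1), $0\le\rho_k-\rho_{k-1}\le\sigma_kt_1$. So in Lemma 1 the last term is absorbed by the left side, leaving

$$Q_k\le Q_{k-1}+c(\rho_k-\rho_{k-1})+\rho_k\gamma_k\|y^k\|.$$

Summing and using $\rho_k\ge\rho_1$ gives $Q_k\le c\rho_kB_k$. With the lower bound on $\Delta_k$, this yields

$$|\Delta_k|\le c\,t_kB_k,\qquad\|e^k\|^2\le c\,\rho_kB_k.\tag{9}$$

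**Step B (dual residual).** For large $N$, let $j$ be the largest index with $\Sigma_j\le\Sigma_N/2$. Since the steps are nondecreasing, $\lfloor N/2\rfloor\le j<N$ and $N\sigma_N\ge\Sigma_N$. From $\Sigma_{j+1}>\Sigma_N/2$ and $\rho_{j+1}\le\rho_N$ we get $t_{j+1}\le2t_N$. Conditions (S1) and (S2) then give

$$\Sigma_N-\Sigma_j\ge\frac{\Sigma_N}2,\qquad t_j\le c\,t_N,\qquad\frac{\bar\varepsilon}{\sigma_N}=o\Big(\frac{t_N}{\Sigma_N}\Big).\tag{10}$$

Insert (9) and (10) into Lemma 2 to obtain

$$\|G^N\|^2\le c\,\frac{t_N}{\Sigma_N}\,(B_N+M_N).\tag{11}$$

**Step C (multipliers).** As in the interior point arguments of [15, 16], the shift controls the size of the dual slack. Equation (3) with $X=X^\star+t_kI$ reads

$$\langle S^k,X^\star\rangle+t_k\operatorname{tr}S^k=t_k\operatorname{tr}(C-G^k)-\Delta_k+\langle G^k,e^k\rangle+\langle y^k,r^k\rangle.\tag{12}$$

Drop the first term and divide by $t_k$. Using (9), (11) and $\eta_k\|y^k\|\le B_k$, we get

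$$\|S^k\|\le\operatorname{tr}S^k\le c\sqrt{B_k(B_k+M_k)}.$$

Since $\mathcal A^*y^k=C-G^k-S^k$ and $\mathcal A^*$ is injective, $\|y^k\|$ obeys a bound of the same form. After enlarging $c$, it holds for all $k\ge1$. The bound is nondecreasing in $k$, so $M_k^2\le cB_k(B_k+M_k)$. Hence $M_k\le c_1B_k$ for a constant $c_1$.

Choose $k_1$ with $c_1\sum_{i>k_1}\gamma_i\le\frac12$. For $k\ge k_1$, the definition of $B_k$ gives $B_k\le W_k+B_{k_1}+\frac12B_k$. Therefore

$$B_k+M_k=O(W_k).\tag{13}$$

**Step D (parts (i) and (iii)).** The primal residual bound follows from (2). Estimates (9), (11) and (13) give all other bounds in (i) except the one for $\langle b,y^k\rangle$. For that one, use

$$\langle C,X^k\rangle-\langle b,y^k\rangle=\langle y^k,t_ku+r^k\rangle+\langle G^k,X^k\rangle.$$

Since $\Sigma_k\omega(t_k)\ge\rho_1$, estimates (9) and (13) give $\|X^k\|^2=O(\Sigma_k\omega(t_k))$. Both terms on the right are thus $O(\omega(t_k))$, which proves (i).

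In particular, $G^k\to0$ and $\langle b,y^k\rangle\to f^\star$. So every accumulation point of $\{y^k\}$ is optimal for (D). This proves (iii).

**Step E (a sharper distance bound).** From now on suppose that (D) is solvable. Then $W_k$ is bounded, and so are $B_k$, $y^k$ and $S^k$. The minimum $s^\star$ is attained, because the trace has compact sublevel sets on $\mathbb S^n_+$. Fix a minimizer $(y^\star,S^\star)$ and put $\nu=\langle y^\star,u\rangle=\operatorname{tr}C-s^\star$. Since all accumulation points are optimal,

$$\liminf_k\operatorname{tr}S^k\ge s^\star,\qquad\limsup_k\langle y^k,u\rangle\le\nu.\tag{14}$$

By (8),

$$\Delta_k=\langle S^\star,X^k\rangle+\nu t_k+o(t_k).\tag{15}$$

We claim that $\|e^k\|^2=o(\rho_k)$ for a suitable choice of $X^\star$.

Suppose first that $\rho_k\to\infty$. Summability of $\{\gamma_k\}$ gives $\sum_{i\le k}\rho_i\gamma_i=o(\rho_k)$. Lemma 1 and (14) then give $Q_k\le\nu\rho_k+o(\rho_k)$. By (15), $\Sigma_k\Delta_k\ge\nu\rho_k-o(\rho_k)$. Subtracting proves the claim.

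Suppose next that $\{\rho_k\}$ is bounded. We use Opial's argument [18]. By (9), $\{X^k\}$ is bounded, and by (i) its accumulation points are optimal. For each optimal $X^\star$, the sequence $Q_k$ is bounded below, and Lemma 1 bounds its increments above by a summable sequence. So $Q_k$ converges.

Apply this to two accumulation points $X'$ and $X''$. The term $\Sigma_k\Delta_k$ is the same for both, so $\|X^k-X'\|^2-\|X^k-X''\|^2$ converges. It has both $\|X'-X''\|^2$ and $-\|X'-X''\|^2$ as subsequential limits, so $X'=X''$. Thus $X^k$ converges, and the claim holds with its limit as $X^\star$.

**Step F (the rates in (ii)).** By Step E and (11), $\langle G^k,e^k\rangle=o(t_k)$. Substituting (15) into (12) gives

$$\langle S^k,X^\star\rangle+\langle S^\star,X^k\rangle+t_k(\operatorname{tr}S^k-s^\star)=o(t_k).$$

The first two terms are nonnegative, and by (14) the third is at least $-o(t_k)$. Hence each term is $o(t_k)$. It follows that $\operatorname{tr}S^k\to s^\star$, $\langle y^k,u\rangle\to\nu$, and $\Delta_k=\nu t_k+o(t_k)$.

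Apply Lemma 2 again on the window of Step B. Now $\bar\mu\to-\nu$, so

$$\Delta_j-\Delta_N+\bar\mu(t_j-t_N)=o(t_N).$$

With (10), this gives $\|G^N\|^2=o(t_N/\Sigma_N)$. Finally, $\sqrt{t_k/\Sigma_k}\le t_k/\sqrt{\rho_1}$, and so

$$f^\star-\langle b,y^k\rangle=\langle S^k+G^k,X^\star\rangle=o(t_k).\qquad∎$$

## Appendix B. Proof of Theorem 4

The instance couples two chains of repeated squaring, a device familiar from the study of SDP error bounds [19]. One chain forces slow convergence. The other would force faster convergence if the multipliers were bounded.

Let $\Sigma_{k+1}\le L\Sigma_k$ for $k\ge1$. Choose integers $q\ge1$ and $d\ge3$ such that

$$\beta:=a2^{-q}\le(a-1)/2,\qquad(d-1)\beta>1.$$

Let $n=2d+2q+1$, and name the diagonal blocks of $X$ as follows:

$$U_i=\begin{pmatrix}\alpha_i&x_{i-1}\\x_{i-1}&\bar x_i\end{pmatrix}\ (1\le i\le d),\qquad U_i'=\begin{pmatrix}\alpha_i'&z_{i-1}\\z_{i-1}&\bar z_i\end{pmatrix}\ (1\le i\le q),\qquad s\in\mathbb R.$$

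The problem is to minimize $\bar x_d$ over $X\succeq0$ subject to

$$\alpha_i=1,\quad\alpha_i'=1,\quad\bar x_i=x_i\ (1\le i<d),\quad\bar z_i=z_i\ (1\le i<q),\quad\bar z_q=0,\quad s=1+x_0+z_0.\tag{16}$$

Each equation contains a diagonal entry that occurs in no other, so $\mathcal A$ is onto. Let $X^\star$ be block diagonal, with every $2\times2$ block equal to $\operatorname{diag}(1,0)$ and $s=1$. Then $(X^\star,0,C)$ is a KKT point and $f^\star=0$. Obtain the feasible point $X^0$ from $X^\star$ by replacing every $U_i$ by the all-ones matrix and setting $s=2$.

To define $(\mathcal A,b)$, multiply all equations in (16) by a constant $\Lambda$. Then $X^k$ violates each equation of (16) by at most $v_k:=\varepsilon_k/\Lambda$, and we put $v_0=0$. Choose $\Lambda$ so large that

$$3v_k^{2^{-q}}\le\xi_k:=2^{-6}\min\{1,\Sigma_{k+1}^{-\beta}\}\qquad\text{for all }k.$$

Consider any sequence satisfying (1). We omit the superscript $k$ where it is clear. We have $v_k\le\xi_k^2$ and $\alpha_i,\alpha_i'\in[\frac12,2]$. Since $z_{i-1}^2\le2\bar z_i$, downward induction gives

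$$|z_i^k|\le3v_k^{2^{i-q}}\quad(0\le i<q),\qquad\text{in particular }|z_0^k|\le\xi_k.\tag{17}$$

By (1), $X^k$ and $\sigma_kS^k$ are the positive and negative parts of $X^{k-1}-\sigma_k(C-\mathcal A^*y^k)$. By induction, they are block diagonal. Let $\lambda_i,\mu_i\ge0$ be the $(2,2)$ entries of the blocks of $S^k$ corresponding to $U_i$ and $U_i'$. Let $\lambda_0=\mu_0\ge0$ be its scalar block. Because $S^kX^k=0$, the off-diagonal entries of the $2\times2$ blocks of $S^k$ are $-\lambda_ix_{i-1}/\alpha_i$ and $-\mu_iz_{i-1}/\alpha_i'$.

Define

$$\pi_0=2x_0+s-1,\qquad\pi_i=2x_i+\bar x_i\ \ (1\le i<d),\qquad\pi_d=\bar x_d,$$

$$\psi_0=2z_0+s-1,\qquad\psi_i=2z_i+\bar z_i\ \ (1\le i<q).$$

Up to an additive constant, each of these is $\langle E,X\rangle$ for some $E\in\ker\mathcal A$. Pairing the recursion in (1) with these matrices gives

$$\frac{\pi_i^{k-1}-\pi_i^k}{\sigma_k}=\frac{2x_i}{\alpha_{i+1}}\lambda_{i+1}-\lambda_i\quad(0\le i<d),\qquad\frac{\pi_d^{k-1}-\pi_d^k}{\sigma_k}=1-\lambda_d,\tag{18}$$

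$$\frac{\psi_i^{k-1}-\psi_i^k}{\sigma_k}=\frac{2z_i}{\alpha_{i+1}'}\mu_{i+1}-\mu_i\quad(0\le i<q).\tag{19}$$

**Step A (every run is slow).** Let $0<\delta\le2^{-6}$, and suppose that $\xi_k\le\delta$ for all $k\ge j$. For such $k$, (16) and (17) give

$$|\pi_i-3x_i|\le2\delta\quad(0\le i<d),\qquad-2\delta^2\le\pi_i\le3\bar x_i+2\delta^2\quad(1\le i\le d).\tag{20}$$

Put $J^k=\sum_{i=0}^d(4\delta)^i\min\{\pi_i^k,\delta\}$. Fix $k>j$, and let $\chi_i$ be $1$ if $\pi_i^k<\delta$ and $0$ otherwise. By concavity of $\min\{\cdot,\delta\}$ and (18),

$$\frac{J^{k-1}-J^k}{\sigma_k}\le(4\delta)^d+\sum_{i=1}^d(4\delta)^{i-1}\lambda_i\Big(\frac{2\chi_{i-1}x_{i-1}}{\alpha_i}-4\delta\chi_i\Big).$$

No summand is positive. It suffices to check the case $\lambda_i>0$, $\chi_{i-1}=1$ and $x_{i-1}>0$. Then $x_{i-1}\le\delta$ by (20). The block $U_i$ is singular because $\lambda_i>0$, so $\bar x_i=x_{i-1}^2/\alpha_i\le2\delta^2$. Hence $\pi_i\le8\delta^2<\delta$ and $\chi_i=1$, which makes the bracket nonpositive.

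Thus $J^k\ge J^j-(4\delta)^d\Sigma_k$. By (20), we also have $|J^k-\min\{\pi_0^k,\delta\}|\le\delta/8$ for $k\ge j$. Consequently,

$$\pi_0^j\ge\delta,\quad k\ge j,\quad\Sigma_k\le\tfrac1{16}(4\delta)^{1-d}\qquad\Longrightarrow\qquad\pi_0^k\ge\delta/2.\tag{21}$$

Let $\delta_l=2^{-l-6}$ and $j_0=0$. For $l\ge1$, let $j_l$ be the largest $k\ge0$ with $\Sigma_k\le2^{l(d-1)}$. Since $(d-1)\beta>1$, we have $\xi_k\le\delta_l$ for $k\ge j_l$. Since $d\ge3$, we have $2^{(l+1)(d-1)}\le\frac1{16}(4\delta_l)^{1-d}$. Starting from $\pi_0^0=3$, induction with (21) gives $\pi_0^{j_l}\ge\delta_l$ for all $l$. As $2^{l(d-1)}<\Sigma_{j_l+1}\le L\Sigma_{j_l}$ for large $l$, it follows that

$$\pi_0^k\ge2^{-6}(L\Sigma_k)^{-1/(d-1)}\qquad\text{for infinitely many }k.\tag{22}$$

**Step B (bounded multipliers would make it fast).** Suppose that (B) holds. Inequality (4) uses only the two equations in (1), so it applies here. We have $\Delta_k=\bar x_d^k\ge0$, and $\sum_k\sigma_k\varepsilon_k<\infty$ because $a>1$. Summing (4) shows that $\{X^k\}$ is bounded and $\bar x_d^k\to0$. Hence $\{S^k\}$ is bounded. The inequalities $x_{i-1}^2\le2\bar x_i$ then give $x_0^k\to0$, and so $\psi_0^k\to0$.

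Fix $K\ge1$, and let $K'$ be the first index with $\Sigma_{K'}\ge2\Sigma_K$. Then $\Sigma_{K'}\le2L\Sigma_K$. Put

$$\bar v=\sup_{k\ge K}v_k=O(\Sigma_K^{-a}),\qquad\theta_0=1,\qquad\theta_{i+1}=12\,\bar v^{\,2^{i-q}}\theta_i\quad(0\le i<q).$$

Thus $\theta_i\le12^i$ and $\theta_q=12^q\bar v^{\,1-2^{-q}}$. For $k>K$, (17) and (19) give

$$\sum_{i<q}\theta_i(\psi_i^{k-1}-\psi_i^k)\le\sigma_k\sum_{i<q}(\theta_{i+1}\mu_{i+1}-\theta_i\mu_i)\le\sigma_k\theta_q\mu_q\le c\,\sigma_k\Sigma_K^{\beta-a}.$$

Sum over $K<k\le K'$. By (17), $\psi_i^k=O(\Sigma_K^{-\beta})$ for $i\ge1$ and $k\ge K$. Since $1+\beta-a\le-\beta$, we obtain

$$\psi_0^K-\psi_0^{K'}\le c\,\Sigma_K^{-\beta},$$

with $c$ independent of $K$. Iterating $K\mapsto K'$ and using $\psi_0^k\to0$ gives $\psi_0^K\le c\,\Sigma_K^{-\beta}$.

Finally, the last equation of (16) gives $\pi_0^K=3\psi_0^K-8z_0^K+O(v_K)$. Therefore $\pi_0^K\le c\,\Sigma_K^{-\beta}$ for all $K\ge1$. This contradicts (22), because $\beta>1/(d-1)$. ∎
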